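\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{\bf The Optimal Spectral Stability Condition, to Second Order,\\
for SIS Processes with Renewal Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogura and Preciado proved that a susceptible-infected-susceptible (SIS) process with phase-type transmission or recovery times is exponentially stable if the spectral radius of the network is less than $1/m$, where $m$ is the mean number of infection attempts per link and infectious period. We study the best constant $\eta_c$ that can replace $1/m$ when stability is required uniformly over networks. For arbitrary transmission times, and recovery times with an exponential moment, we give an explicit lower bound on $\eta_c$. It exceeds $1/m$ whenever two attempts on a link can occur in one infectious period. We then prove matching upper and lower bounds for small $m$ in two settings. In the original model, where a node transmits to all its neighbors at once, we determine $\eta_c$ up to an error $O(m)$ for exponential recovery and every atomless transmission distribution. When links transmit independently, we determine $\eta_c$ for general distributions, up to an error that vanishes under a second-moment condition.
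\end{abstract}

\section{Introduction}

Conditions that guarantee the quick extinction of an epidemic are the starting point for designing containment strategies over networks. The most widely used ones compare the spectral radius $\eta(A)$ of the network with a constant that depends on the disease. Transmission and recovery times are often not exponential, and the shape of their distributions can change this constant considerably~\cite{VB}.

Let $m$ be the mean number of attempts that a node makes on a given neighbor during one infectious period. Cator, van de Bovenkamp, and Van Mieghem~\cite{Cator} obtained the condition $\eta(A)<1/m$ by a mean-field argument. Ogura and Preciado~\cite{OP15} proved it, under irreducibility and positivity assumptions, when one of the two distributions is exponential and the other is of phase type. They later gave a first-moment bound for two phase-type distributions~\cite{OP16}. The recent extinction criterion for deterministic recovery on lattices~\cite{Garcia} is also a first-moment condition. These bounds count every attempt as a success, even if its target is already infected.

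More is known when both distributions are exponential and links transmit independently. The pair approximation~\cite{Mata,CM} accounts for some of the wasted attempts, and rigorous bounds of this kind appear in~\cite{Harris,OP18} and in the work of Masuda, Preciado, and Ogura~\cite{MPO}. Two-sided bounds on regular trees go back to Pemantle~\cite{Pemantle}. For the threshold contact process, which is dual to the Markovian model with simultaneous transmissions, Xue~\cite{Xue} found the first-order asymptotics on lattices and trees.

In this paper, we ask for the best constant $\eta_c$ such that $\eta(A)<\eta_c$ guarantees exponential stability uniformly over networks. We assume that the recovery time has an exponential moment. The parameters $q$, $\rho$, $\zeta$, and $\epsilon$ below are explicit integrals of the two distributions. For arbitrary distributions we prove a bound that implies $\eta_c\ge 1/m+2q/m^2-4m$. For the model of~\cite{OP15} with exponential recovery and atomless transmission times, we prove
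\[
\eta_c=\frac1m+1+\rho-\zeta+O(m)\qquad\text{for small }m.
\]
For independently transmitting links and general distributions, we prove
\[
\eta_c=\frac1m+\frac{2q}{m^2}+O(\epsilon)\qquad\text{for small }\epsilon,
\]
where $\epsilon\ge m$ is a normalized second moment. In these two settings, no condition on $\eta(A)$ alone can improve on ours by more than the error term.

Section~\ref{sec:model} describes the model. Section~\ref{sec:general} proves the general stability condition, and Section~\ref{sec:exp} refines it for simultaneous transmissions and exponential recovery. Section~\ref{sec:opt} proves the converse bounds, and Section~\ref{sec:ex} gives examples.

\subsection{Mathematical Preliminaries}

Graphs are simple and undirected, and they are finite except for the trees in Section~\ref{sec:opt}. We write $i\sim j$ for adjacent nodes, $A$ for the adjacency matrix, $\eta(A)$ for its largest eigenvalue, and $D$ for the diagonal matrix of degrees. The Laplacian $D-A$ is positive semidefinite. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm. All constants implied by $O(\cdot)$ are absolute, and ``small'' means smaller than a suitable absolute constant.

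We use two standard facts. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse~\cite{Farina}. Every finite connected graph has finite covering graphs of arbitrarily large girth, because free groups are residually finite. We also need two elementary lemmas.

\begin{lemma}\label{lem:ratio}
Let $m>0$, $0\le\xi\le m^2/(1+2m)$, and $H=I-mA+\xi(A+D)$. If $u\ge0$ and $Hu\ge0$, then $(1+\xi)u_j\ge(m-\xi)u_i$ whenever $i\sim j$.
\end{lemma}

\begin{proof}
The assumption on $\xi$ gives $\xi<m-\xi$ and $\xi(1+\xi)\le(m-\xi)^2$. If the claim fails, take a violating pair $(i,j)$ with $u_j$ minimal. Since
\[
0\le (Hu)_j=\bigl[(1+\xi)u_j-(m-\xi)u_i\bigr]+\sum_{k\sim j,\ k\ne i}\bigl[\xi u_j-(m-\xi)u_k\bigr],
\]
some $k\sim j$ satisfies $(m-\xi)u_k<\xi u_j$. Then $u_k<u_j$ and $(1+\xi)u_k<(m-\xi)u_j$, so the pair $(j,k)$ contradicts minimality.
\end{proof}

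\begin{lemma}\label{lem:edge}
Let $0<a<1$ and $0\le\alpha_2\le a\alpha_1$. If $s,t\ge0$, $s+at\le ax$, and $t+as\le ay$, then
\[
\alpha_1(sy+tx)+\alpha_2(sx+ty)\le\frac{2a(\alpha_1+\alpha_2)}{1+a}\,xy.
\]
\end{lemma}

\begin{proof}
We may assume $s+t>0$, so that $x,y>0$. By linearity it suffices to treat the two extreme values of $\alpha_2$. For $\alpha_2=a\alpha_1$, the left side is $\alpha_1[y(s+at)+x(t+as)]\le2a\alpha_1xy$. For $\alpha_2=0$, the claim follows from
\[
\frac{s}{ax}+\frac{t}{ay}\le\frac{s}{s+at}+\frac{t}{t+as}
=1+\frac{(1-a^2)st}{(1+a^2)st+a(s^2+t^2)}\le\frac2{1+a}.\qedhere
\]
\end{proof}

\section{SIS Model with Renewal Transmissions}\label{sec:model}

Fix a random variable $R>0$ and a renewal process $0=T_0<T_1<T_2<\cdots$.

\begin{definition}
The \emph{SIS model} over a graph evolves as follows.
\begin{enumerate}
\item[D1)] A node infected at time $t$ draws a copy of $R$, stays infected on $[t,t+R)$, and then becomes susceptible. We call this period an \emph{episode}.
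\item[D2)] For each neighbor $j$, the episode has a \emph{clock}, which is a copy of $(T_k)$. It makes an \emph{attempt} on $j$ at each time $t+T_k$ with $k\ge1$ and $T_k<R$. The attempt infects $j$ if $j$ is susceptible, and otherwise \emph{fails} and has no effect. Simultaneous attempts are processed in a fixed order of the senders.
\item[D3)] The nodes of a possibly random set $\Lambda$ are infected at time $0$.
\end{enumerate}
The clocks of one episode are either all identical (\emph{shared clocks}) or mutually independent (\emph{independent clocks}). All other random choices are independent.
\end{definition}

Shared clocks are the model of~\cite{OP15}, and independent clocks are the model of~\cite{OP16}. Let $p_i(t)$ be the probability that $i$ is infected at time $t$. With phase-type distributions on a fixed graph, the process is a finite absorbing Markov chain, so $p(t)$ always decays at some exponential rate (see~\cite[Proposition~V.1]{OP16}). A spectral condition is useful because it gives constants that do not depend on the graph. We therefore use the following strengthening of the exponential stability in~\cite{OP15}.

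\begin{definition}
The model is \emph{uniformly exponentially stable up to $\lambda$} if there exist $C,\gamma>0$ such that
\[
\|p(t)\|\le Ce^{-\gamma t}\|p(0)\|
\]
for all $t\ge0$, all graphs with $\eta(A)\le\lambda$, and all $\Lambda$. We denote the supremum of such $\lambda$ by $\eta_c$.
\end{definition}

Let $\bar F(s)=\Pr(R>s)$, and let $U=\sum_{k\ge1}\Pr(T_k\in\cdot)$ be the renewal measure. The ages at which an episode makes attempts on a given neighbor have mean measure $M(ds)=\bar F(s)U(ds)$. For $s$ with $\bar F(s)>0$, put
\[
\omega_\gamma(s)=\int e^{\gamma r}\,\frac{\bar F(s+r)}{\bar F(s)}\,M(dr),
\]
and define
\[
m_\gamma=\int e^{\gamma s}M(ds),\qquad
q_\gamma=\int e^{\gamma s}\omega_\gamma(s)M(ds),\qquad
\bar\omega_\gamma=\sup_s\omega_\gamma(s),\qquad
\xi_\gamma=\frac{q_\gamma}{1+2\bar\omega_\gamma}.
\]
We omit the subscript when $\gamma=0$. The definitions give
\begin{equation}\label{eq:basic}
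\bar\omega_\gamma\le m_\gamma,\qquad q_\gamma\le m_\gamma\bar\omega_\gamma,\qquad \xi_\gamma\le m_\gamma^2/(1+2m_\gamma).
\end{equation}
The following assumption holds throughout. Its second part is necessary for exponential stability.

\begin{assumption}
$m>0$, and $E[e^{\gamma_0R}]<\infty$ for some $\gamma_0>0$.
\end{assumption}

Since $U((0,t])$ grows at most linearly, $m_\gamma$ is finite and continuous for $\gamma<\gamma_0$. For $\gamma\ge0$ we have $0\le\omega_\gamma-\omega\le m_\gamma-m$, and therefore $\xi_\gamma\to\xi$ as $\gamma\downarrow0$.

The two conditions proved in~\cite{OP15} are
\begin{equation}\label{eq:old}
\eta(A)<\frac1{\beta E[R]}\qquad\text{and}\qquad\eta(A)<\frac{1-f(\delta)}{f(\delta)},
\end{equation}
where $f(s)=E[e^{-sT_1}]$. The first is for exponential $T_1$ with rate $\beta$, and the second is for exponential $R$ with rate $\delta$. Both read $\eta(A)<1/m$.

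\subsection{Counting Episodes and Attempts}

An episode started by a successful attempt is a \emph{child} of the sending episode, which is its \emph{parent}. Label each possible episode by its initial ancestor and the sequence of pairs (neighbor, index $k$) that leads to it. Attach a recovery time and clocks to every label in advance. Whether and when a label occurs does not depend on the data attached to it or to its descendants. Letting all attempts succeed gives a branching process that contains all actual episodes and attempts. In that process, the expected number of chains of attempts that follow a given walk of length $l$ from a given episode is $m^l$.

Let $0\le\gamma<\gamma_0$. An attempt made, or an episode started, at time $t$ has weight $e^{\gamma t}$. The \emph{mass} of a collection of attempts or episodes is its expected total weight. Let $N_i$ be the mass of the episodes at $i$, and $B_{ij}$ the mass of the failed attempts from $i$ to $j$. All attempts from $i$ to $j$ together have mass $m_\gamma N_i$. Conditioning on the start times of the episodes and using $\bar F(s)\le E[e^{\gamma R}]e^{-\gamma s}$, we get
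\begin{equation}\label{eq:pN}
p(t)\le E[e^{\gamma R}]\,e^{-\gamma t}N.
\end{equation}

To keep masses finite, we use a \emph{cutoff} $\tau$, after which all attempts are declared to fail. Because $m_\gamma\to0$ as $\gamma\to-\infty$, the branching process has a finite expected number of births before $\tau$. Hence all masses are finite under a cutoff. A bound on $N$ that does not depend on $\tau$ holds without the cutoff by monotone convergence.

Let $X_{ij}$ be the expected sum of $e^{\gamma t}\omega_\gamma(s)$ over the successful attempts from $i$ to $j$, where $t$ is the time of the attempt and $s$ is the age of the sending episode. We say that an attempt is \emph{blocked} by an episode if it fails while that episode occupies its target.

\begin{lemma}\label{lem:pair}
With or without a cutoff, each of the following collections has mass $X_{ij}$:
\begin{enumerate}
\item the attempts from $i$ to $j$ that are blocked by a child of the sender;
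\item the attempts from $j$ to $i$ that are blocked by the parent of the sender.
\end{enumerate}
Moreover, if $N_i<\infty$, then $q_\gamma N_i-\bar\omega_\gamma B_{ij}\le X_{ij}\le q_\gamma N_i$.
\end{lemma}

\begin{proof}
Condition on the history up to a successful attempt from $i$ to $j$, made at time $t$ and age $s$. The sender is still infected at $t+r$ with probability $\bar F(s+r)/\bar F(s)$, and the new child with probability $\bar F(r)$. The sender's clock toward $j$ has just renewed, and the child's clock toward $i$ has just started. From time $t$ on, each clock thus has renewal measure $U$, and the clocks and the two recovery times are independent. The attempts made in either one of the two directions while both episodes last therefore have expected weight $e^{\gamma t}\omega_\gamma(s)$. Summing over the successful attempts proves the first claim.

The expected sum of $e^{\gamma t}\omega_\gamma(s)$ over all attempts from $i$ to $j$ is $q_\gamma N_i$. The failed attempts contribute between $0$ and $\bar\omega_\gamma B_{ij}$ to it.
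\end{proof}

\section{General Transmission and Recovery Times}\label{sec:general}

The results of this section hold for both shared and independent clocks.

\begin{theorem}\label{thm:general}
Let $0\le\gamma<\gamma_0$. If the matrix
\[
H_\gamma=I-m_\gamma A+\xi_\gamma(A+D)
\]
is positive definite, then $N\le H_\gamma^{-1}p(0)$ and $p(t)\le E[e^{\gamma R}]e^{-\gamma t}H_\gamma^{-1}p(0)$.
\end{theorem}

\begin{proof}
Impose a cutoff, and drop the subscript $\gamma$ within this proof. For $i\sim j$, Lemma~\ref{lem:pair} gives $B_{ij}\ge X_{ij}+X_{ji}$, and hence
\begin{equation}\label{eq:B}
(1+\bar\omega)B_{ij}+\bar\omega B_{ji}\ge q(N_i+N_j).
\end{equation}
Fix a node $k$, and let $u$ be the $k$th column of $H^{-1}$. The off-diagonal entries of $H$ are nonpositive, so $u\ge0$. By~\eqref{eq:basic},
\[
(m-\xi)(1+\bar\omega)-\bar\omega(1+\xi)=(m-\bar\omega)+(m\bar\omega-q)\ge0.
\]
Together with Lemma~\ref{lem:ratio}, this shows that $(1+\bar\omega)u_j-\bar\omega u_i\ge0$ whenever $i\sim j$. Multiply~\eqref{eq:B} by this number, add the same inequality with $i$ and $j$ exchanged, and divide by $1+2\bar\omega$. The result is
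\[
u_jB_{ij}+u_iB_{ji}\ge\xi(u_i+u_j)(N_i+N_j).
\]
The right sides sum over the edges to $\xi u^\top(A+D)N$. Since $N_j=p_j(0)+\sum_{i\sim j}(mN_i-B_{ij})$, we obtain
\[
u^\top N\le u^\top p(0)+m\,u^\top AN-\xi\,u^\top(A+D)N.
\]
Thus $N_k=u^\top HN\le u^\top p(0)$. Removing the cutoff and applying~\eqref{eq:pN} completes the proof.
\end{proof}

The theorem improves both conditions in~\eqref{eq:old}, without phase-type or irreducibility assumptions.

\begin{corollary}\label{cor:general}
We have
\[
\eta_c\ge\frac1{m-2\xi}\ge\max\Bigl\{\frac1m,\ \frac1m+\frac{2q}{m^2}-4m\Bigr\},
\]
and $\eta_c>1/m$ if $\Pr(T_2<R)>0$. If $T_1$ is exponential with rate $\beta$, then
\begin{equation}\label{eq:new1}
\eta_c\ge\frac1{\beta E[R]}+\frac1{1+\beta E[R]}.
\end{equation}
If $R$ is exponential with rate $\delta$, then
\begin{equation}\label{eq:new2}
\eta_c\ge\frac{1-f(\delta)}{f(\delta)}\cdot\frac{1+f(2\delta)}{1-f(2\delta)}.
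\end{equation}
\end{corollary}

\begin{proof}
Write $H_\gamma=I-(m_\gamma-2\xi_\gamma)A+\xi_\gamma(D-A)$, where $m_\gamma-2\xi_\gamma>0$ by~\eqref{eq:basic}. If $\eta(A)\le\lambda$, the eigenvalues of $H_\gamma$ are at least $1-(m_\gamma-2\xi_\gamma)\lambda$. When $\lambda<1/(m-2\xi)$, this number is positive for some $\gamma>0$ that does not depend on the graph. Theorem~\ref{thm:general} then gives the first inequality. The second follows from $1/(m-2\xi)\ge1/m+2\xi/m^2$, $\xi\ge q(1-2m)$, and $q\le m^2$. Strictness follows from $q\ge E[\bar F(T_2)^2]$.

If $U(ds)=\beta\,ds$, then $q=\beta^2\iint_{0<r<s}\bar F(r)\bar F(s)\,dr\,ds=m^2/2$. Hence $m-2\xi\le m(1+m)/(1+2m)$, which is~\eqref{eq:new1}. If $\bar F(s)=e^{-\delta s}$, then $\omega$ is the constant $f(2\delta)/(1-f(2\delta))$. Hence $\xi=mf(2\delta)/(1+f(2\delta))$, which gives~\eqref{eq:new2}.
\end{proof}

\begin{remark}
When both distributions are exponential, $(1+m)H_0=(1+m)I-mA+\frac{m^2}2(D-A)$. Its positive definiteness is the known pair condition~\cite{Mata}, \cite[eq.~(15)]{CM}, which was proved sufficient in non-backtracking form in~\cite{MPO}. Theorem~\ref{thm:general} extends that condition to arbitrary distributions.
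\end{remark}

\section{Shared Clocks and Exponential Recovery Times}\label{sec:exp}

With shared clocks, the neighbors of a node are infected together and then compete to reinfect it. This wastes further attempts, which we now take into account.

\begin{assumption}\label{ass:exp}
The clocks are shared, $R$ is exponential with rate $\delta$, and the distribution of $T_1$ has no atoms.
\end{assumption}

This covers the model of~\cite{OP15} with phase-type transmissions. Define the probability measure $\mu=M/m$ and
\[
\rho=\int e^{-\delta t}\mu(dt),\qquad
\zeta=\int\mu(dt)\,(1-\rho e^{-\delta t})\int_0^t\delta e^{-\delta(t-v)}e^{-c(v,t)}\,dv,
\]
where $c=c(v,t)=\mu((v,t))\in[0,1]$. Note that $\omega\equiv\rho m$, $q=\rho m^2$, and $0\le\zeta\le1-\rho$.

We realize recoveries by independent Poisson processes of \emph{marks}, of rate $\delta$, at the nodes. An episode ends at the first mark after its start. The simultaneous attempts of an episode on all its neighbors form a \emph{broadcast}, and the episodes they start are the children of the broadcast. Almost surely no two broadcasts are simultaneous. An episode is a \emph{return} if its grandparent exists and is at the same node. It is a return \emph{of} the broadcast that started its parent.

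Assume $m<1$. Let $\pi=\pi(v,t)$ be the probability that an episode broadcasts at some age in $(v,t)$. After the first such broadcast it makes $m$ more on average, so
\begin{equation}\label{eq:pi}
mc/(1+m)\le\pi\le mc.
\end{equation}
For an integer $k$, put $\psi_k(t)=\int_0^t\delta e^{-\delta(t-v)}(1-\pi(v,t))^k\,dv$.

Consider a broadcast $b$ at node $i$, and take its time as the origin. An attempt on $i$ by a child of $b$ at time $t$ is \emph{admissible} if $i$ has a mark in $(0,t)$ and no other child of $b$ broadcasts between the last such mark and $t$. Only admissible attempts can succeed.

\begin{lemma}\label{lem:return}
Condition on the history up to and including $b$, and suppose that $b$ has $k$ children. Let one of them be at $j$, and let $h\ne j$ be any neighbor of $i$.
\begin{enumerate}
\item The child at $j$ makes on average $m\int(1-\psi_{k-1}(t))\,\mu(dt)$ inadmissible attempts on $i$.
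\item Consider the attempts on $h$ by the returns of $b$ whose parent is at $j$. The expected numbers of those made before and after the first mark of $h$ are at most, respectively,
\[
m^2\int\rho e^{-\delta t}\psi_{k-2}(t)\,\mu(dt)\qquad\text{and}\qquad m^2\int(1-\rho e^{-\delta t})\psi_{k-2}(t)\,\mu(dt).
\]
Counting them with weights increases each bound by at most $m_\gamma^2-m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The clocks of the children and the future marks at the different nodes are independent. The attempt times $t$ of the child at $j$ have mean measure $m\mu$. The last mark of $i$ before $t$ has density $\delta e^{-\delta(t-v)}$ on $(0,t)$. Each other child is silent on $(v,t)$ with probability $1-\pi(v,t)$. This proves the first claim.

For the second claim, let every attempt on $i$ by the child at $j$ start a return, provided it is admissible when a possible child at $h$ is ignored. This only increases the counts, and the proviso holds with probability at most $\psi_{k-2}(t)$. The return has a fresh clock and uses the marks of $i$ after $t$, so it broadcasts at ages $r$ with mean measure $m\mu$. None of this involves the marks of $h$, which avoid $(0,t+r)$ with probability $e^{-\delta(t+r)}$. Integrating over $r$ and $t$ gives both bounds. The weights add at most $\iint(e^{\gamma(t+r)}-1)M(dt)M(dr)=m_\gamma^2-m^2$.
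\end{proof}

\begin{theorem}\label{thm:shared}
Under Assumption~\ref{ass:exp}, if $m$ is small, then
\[
\eta_c\ge\frac1m+1+\rho-\zeta-O(m).
\]
\end{theorem}

\begin{proof}
Choose $0<\gamma<\gamma_0$ with $m_\gamma\le m+m^3$, and impose a cutoff. Let $P_{ih}$ be the mass of the episodes at $h$ that have a parent at $i$ and are not returns. Put
\[
P_i=p_i(0)+\sum_{h\sim i}P_{hi},\qquad P_i'=\sum_{h\sim i}P_{ih},
\]
and let $S_i$ be the mass of all children of episodes at $i$. Returns arise only from attempts on the node of the sender's parent. Hence $N_i\le P_i+m_\gamma S_i$ and $S_i\le P_i'+m_\gamma N_i$, which gives
\begin{equation}\label{eq:NS}
N_i\le\frac{P_i+m_\gamma P_i'}{1-m_\gamma^2},\qquad S_i\le\frac{P_i'+m_\gamma P_i}{1-m_\gamma^2}.
\end{equation}
The quantity $P_{ih}$ is the mass of the successes on $h$ by the episodes at $i$ that have no parent at $h$. We split these senders into two groups.

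\emph{Senders that are not returns.} These have mass $P_i-P_{hi}$. For $l\ge2$, the $l$th broadcast of an episode can infect $h$ only if $h$ has had a mark since the previous one. An episode therefore infects $h$ on average at most
\[
f(\delta)+\sum_{l\ge2}f(\delta)^{l-1}\bigl(f(\delta)-f(2\delta)\bigr)=m\bigl(1-f(2\delta)\bigr)
\]
times. Weights, taken relative to its start, add at most $m_\gamma-m$. This group thus contributes at most $a(P_i-P_{hi})$, where $a=m(1-f(2\delta))+m^3$. Since $f(2\delta)=\rho m/(1+\rho m)$, we have $a=m(1-\rho m+O(m^2))$ and $a\ge m-m^2$.

\emph{Senders that are returns.} Node $h$ is infected just after any broadcast $b$ of $i$ that has children. A return of $b$ can therefore infect $h$ only after a mark of $h$, and Lemma~\ref{lem:return} applies. For $x\ge0$ we have $xe^{-cx}\le e^{-c}x^{1-c}\le e^{-c}(c+(1-c)x)$. Taking $x=km/(1+m)$ and using~\eqref{eq:pi}, we get, for every $k\ge0$,
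\[
km(1-\pi)^{k-2}\le\frac{1+m}{(1-m)^2}\,e^{-c}\bigl(c+(1-c)km\bigr).
\]
Define $\zeta_1$ and $\zeta_2$ like $\zeta$, with the additional factors $c$ and $1-c$ in the integrand, so that $\zeta_1+\zeta_2=\zeta$. A broadcast with $k$ children then contributes at most
\[
m(\zeta_1+O(m))+km^2(\zeta_2+O(m))
\]
times its own weight. The broadcasts of $i$ have mass $m_\gamma N_i$, and their children have mass $S_i$. So this group contributes at most
\[
V_i=m^2\bigl[(\zeta_1+C_0m)N_i+(\zeta_2+C_0m)S_i\bigr]
\]
for an absolute constant $C_0>0$.

\emph{Combining the groups.} Put $y_i=P_i+V_i/a$. We have shown that
\begin{equation}\label{eq:Py}
P_{ih}+aP_{hi}\le ay_i\qquad\text{whenever }i\sim h.
\end{equation}
By~\eqref{eq:NS}, there is an absolute constant $C_1>0$ such that
\[
y_i\le\alpha_1P_i+\alpha_2P_i',\qquad\alpha_1=1+\zeta_1m+C_1m^2,\qquad\alpha_2=\zeta_2m+C_1m^2.
\]
If $1-\zeta<(C_1+1)m$, then $1+\rho-\zeta\le2(1-\zeta)=O(m)$, and the theorem follows from Corollary~\ref{cor:general}. Otherwise $\alpha_2\le m-m^2\le a\alpha_1$. Multiply the bound on $y_i$ by $y_i$, sum over $i$, and apply Lemma~\ref{lem:edge} to each edge by means of~\eqref{eq:Py}:
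\begin{align*}
\|y\|^2&\le\alpha_1y^\top p(0)+\sum_{\{i,h\}:\,i\sim h}\bigl[\alpha_1(P_{ih}y_h+P_{hi}y_i)+\alpha_2(P_{ih}y_i+P_{hi}y_h)\bigr]\\
&\le\alpha_1y^\top p(0)+\kappa\,y^\top Ay,
\end{align*}
where
\[
\kappa=\frac{a(\alpha_1+\alpha_2)}{1+a}=m\bigl(1-(1+\rho-\zeta)m+O(m^2)\bigr).
\]
If $\eta(A)\le\lambda<1/\kappa$, it follows that $\|y\|\le\alpha_1\|p(0)\|/(1-\kappa\lambda)$. Since $P_i\le y_i$ and $P_{ih}\le P_h\le y_h$, \eqref{eq:NS} gives $\|N\|\le(1+m_\gamma\lambda)\|y\|/(1-m_\gamma^2)$. These bounds depend neither on the graph nor on the cutoff. By~\eqref{eq:pN}, $\eta_c\ge1/\kappa$.
\end{proof}

\section{Optimality of the Conditions}\label{sec:opt}

We now bound $\eta_c$ from above. The first step reduces the problem to counting failed attempts on trees. Regular graphs have integer spectral radius, so we use slightly irregular ones.

\begin{lemma}\label{lem:reduce}
Let $\lambda\ge2$ and $b>0$. Suppose that on every tree with degrees at most $\lambda+1$, started from one infected node, the expected number of failed attempts is at most $b$ times the expected number $\chi$ of episodes. If $m\lambda\ge1+(1+1/\lambda)b$, then $\eta_c\le\lambda+2/\lambda$.
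\end{lemma}

\begin{proof}
Let $n=\lfloor\lambda\rfloor+2$. On $[n-2,n-1]$, the function $\varphi(x)=(x+2)(n-1-x)$ decreases from $n$ to $0$ with slope at most $-(n-1)$. Let $2k$ be the largest even integer not exceeding $\varphi(\lambda)$, and let $\eta$ be the solution of $\varphi(\eta)=2k$ in this interval. Then $\lambda\le\eta\le\lambda+2/\lambda$.

Let $\mathcal G_0$ be the complete graph on $n$ nodes with a matching of $k$ edges removed. Put $u_i=1$ on the $2k$ matched nodes and $u_i=(\eta+2)/(\eta+1)$ on the others. Then $\sum_iu_i=\eta+2$, and hence $Au=\eta u$. The positive vector $u$ lifts to every cover of $\mathcal G_0$, so all finite covers have spectral radius $\eta$.

Run the model on the universal covering tree from one infected node, and take $\gamma=0$. Suppose that $\chi<\infty$, and put $Z=\sum_iu_iN_i$. Since $1\le u_i\le1+1/\lambda$, we have $\chi\le Z<\infty$. Counting each attempt with the value of $u$ at its target gives
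\[
Z\ge1+m\eta Z-(1+1/\lambda)b\chi\ge1+Z,
\]
a contradiction. Hence $\chi=\infty$ for every starting node.

On a finite cover of girth greater than $2r+1$, the process agrees with the one on the tree until it first reaches distance $r$ from its starting node. By monotone convergence, the expected number of episodes tends to infinity with the girth. This holds uniformly in the starting node, since $\mathcal G_0$ is finite.

On the other hand, suppose that the model were uniformly exponentially stable up to $\eta$. On a cover with $n'$ nodes, let $\Lambda$ be one uniformly random node. Then $\|p(0)\|=1/\sqrt{n'}$ and $\sum_ip_i(t)\le\sqrt{n'}\,\|p(t)\|\le Ce^{-\gamma t}$. The expected number of episodes, which equals $\int_0^\infty\sum_ip_i(t)\,dt/E[R]$, would then be bounded. Therefore $\eta_c\le\eta$.
\end{proof}

Define $\epsilon=E[U((0,R))^2]/m$. Since $m=E[U((0,R))]$, we have $\epsilon\ge m$. We can now state the main result.

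\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}
\item Under Assumption~\ref{ass:exp}, if $m$ is small, then
\[
\eta_c=\frac{1-f(\delta)}{f(\delta)}+1+\rho-\zeta+O(m).
\]
\item For independent clocks, if $\epsilon$ is small, then
\[
\eta_c=\frac1m+\frac{2q}{m^2}+O(\epsilon).
\]
\item For shared clocks, if $\epsilon$ is small, then $\eta_c=1/m+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:shared} and Corollary~\ref{cor:general}. For the upper bounds, consider a tree with degrees at most $\Delta\le2/m$, one initially infected node, and $\gamma=0$. We bound the failed attempts by sums over closed walks, a device familiar from the lace expansion.

Every failed attempt is blocked by exactly one episode. Let $z$ be the last common ancestor of the sender and the blocker, which may be one of the two. A chain of $l_1\ge1$ attempts leads from $z$ to the failed attempt, inclusive, and a chain of $l_2\ge0$ attempts leads from $z$ to the blocker. The chains share no attempt and end at the same node. Together they trace a closed walk of even length $L=l_1+l_2$. We call them \emph{twins} if the clocks are shared and both chains begin with attempts made by $z$ at the same instant.

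If $L=2$, the blocker is a child or the parent of the sender. By Lemma~\ref{lem:pair}, each of these two classes has expected size at most $q\Delta\chi$.

For $L\ge4$, condition on the occurrence of $z$ and count pairs of chains in the branching process below $z$. Fix the closed walk and $l_1$. If $l_2=0$, the expected number is $m^L$. Otherwise the two chains use independent data after their first attempts. The expected number is then at most $m\cdot m^{L-2}$ for twins and at most $\sigma m^{L-2}$ for other pairs, where $\sigma$ bounds the expected number of choices of the two first attempts.

To find $\sigma$, let $\nu$ be the number of attempts of an episode on one neighbor. Two attempts from one clock at different times give
\[
E[\nu(\nu-1)]=2E\iint 1_{\{s+r<R\}}\,U(ds)U(dr)\le2m\epsilon,
\]
and two attempts from independent clocks give $m\epsilon$. So $\sigma=2m\epsilon$ is always valid. Under Assumption~\ref{ass:exp}, $\nu$ is geometric and $\sigma=E[\nu(\nu-1)]=2m^2$ is valid. In both cases $\sigma\ge m^2$, so the bound $\sigma m^{L-2}$ also covers $l_2=0$.

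A closed walk of length $2l$ in a tree takes $l$ steps toward its starting node, so there are at most $(4\Delta)^l$ such walks from that node. There are $2l$ choices of $l_1$, and $4\Delta m^2\le8m$. For small $m$,
\[
\sum_{l\ge2}2l(8m)^l=O(m^2),\qquad\sum_{l\ge3}2l(8m)^l=O(m^3).
\]
Summing over $z$, we obtain these bounds on the expected number of failed attempts:
\begin{equation}\label{eq:classes}
\begin{aligned}
&O(\sigma)\chi&&\text{for non-twins with }L\ge4,\\
&O(m)\chi&&\text{for twins with }L\ge4,\\
&O(m^2)\chi&&\text{for twins with }L\ge6.
\end{aligned}
\end{equation}

\emph{Part 3.} Since $q\le m^2$, the hypothesis of Lemma~\ref{lem:reduce} on failed attempts holds with $b=O(m)$ whenever $\lambda+1\le2/m$. Apply the lemma with $\lambda=1/m+C$ for a large absolute constant $C$.

\emph{Part 2.} There are no twins. For $\Delta\le1/m+4$ we may take $b=2q\Delta+O(m\epsilon)\le m(2q/m^2+O(\epsilon))$. Put $\lambda=1/m+2q/m^2+C\epsilon$. For a large absolute $C$ and small $\epsilon$, we have $\lambda\le1/m+3$ and $m\lambda\ge1+(1+1/\lambda)b$. Lemma~\ref{lem:reduce} gives $\eta_c\le\lambda+2m$.

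\emph{Part 1.} Let $\Delta\le1/m+4$. The attempts blocked by a child of the sender number at most $q\Delta\chi\le m(\rho+O(m))\chi$ in expectation. By~\eqref{eq:classes}, up to $O(m^2)\chi$ it remains to count the attempts blocked by the sender's parent and the twins with $L=4$.

Twins leave the node $i$ of $z$ toward different neighbors, so for $L=4$ their closed walk is $i,j,i,h,i$ with $j\ne h$. The case $(l_1,l_2)=(1,3)$ is impossible, because the blocker would start after the failed attempt. In the case $(2,2)$, the failed attempt is inadmissible, and so is every attempt blocked by the sender's parent. In the case $(3,1)$, a return of the broadcast makes an attempt on the node $h$ of another child, before the first mark of $h$. By Lemma~\ref{lem:return}, a broadcast with $k$ children accounts on average for at most
\begin{equation}\label{eq:loss}
km\int(1-\psi_{k-1}(t))\,\mu(dt)+(km)^2\int\rho e^{-\delta t}\psi_{k-2}(t)\,\mu(dt)
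\end{equation}
of these failures.

Put $x=km\le1+4m$. By~\eqref{eq:pi}, replacing $(1-\pi)^{k-1}$ and $(1-\pi)^{k-2}$ by $e^{-cx}$ changes~\eqref{eq:loss} by $O(m)$. The resulting expression has an absolutely bounded derivative for $x\in[0,2]$. It is nondecreasing there, since $e^{-cx}$ is nonincreasing and $x^2e^{-cx}$ is nondecreasing. Its value at $x=1$ is $1-\zeta$. So~\eqref{eq:loss} is at most $1-\zeta+O(m)$.

The expected number of broadcasts is $m\chi$. We may therefore take $b=m(1+\rho-\zeta+O(m))$. As in Part~2, Lemma~\ref{lem:reduce} with $\lambda=1/m+1+\rho-\zeta+Cm$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Exponential transmission times and independent clocks.} Here $q=m^2/2$ and $\epsilon=\beta E[R^2]/E[R]$. For every fixed recovery distribution with an exponential moment, as $\beta\to0$,
\[
\eta_c=\frac1{\beta E[R]}+1+O\Bigl(\frac{\beta E[R^2]}{E[R]}\Bigr).
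\]
The second term does not depend on the recovery distribution, and~\eqref{eq:new1} attains it.

\emph{Exponential times and shared clocks.} Here $\mu(dt)=\delta e^{-\delta t}dt$ and $\rho=1/2$. The substitution $s=e^{-\delta v}$, $r=e^{-\delta(t-v)}$ gives
\[
\zeta=\int_0^1\!\!\int_0^1r\Bigl(1-\frac{rs}2\Bigr)e^{-s(1-r)}\,dr\,ds\approx0.357.
\]
As $\beta/\delta\to0$, the difference $\eta_c-\delta/\beta$ thus tends to $3/2-\zeta\approx1.14$ for shared clocks and to $1$ for independent clocks. The conditions~\eqref{eq:old} do not distinguish the two models.

\emph{Networks with hubs.} Theorem~\ref{thm:general} also uses the degrees, and it can gain more than an additive constant. On a star with $k$ leaves, $\eta(A)=\sqrt k$, and $H_0$ is positive definite exactly when $k[m^2-\xi(1+2m)]<1+\xi$. For exponential recovery, the bracket equals $m^2(1-f(2\delta)/f(\delta))/(1+f(2\delta))$. If $T_1$ has a gamma distribution with shape $\alpha$, then $f(2\delta)/f(\delta)\ge2^{-\alpha}$. The theorem therefore applies whenever
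\[
\eta(A)\le\frac{1}{m\sqrt{1-2^{-\alpha}}}.
\]
The gain over~\eqref{eq:old} is a factor that tends to infinity as $\alpha\to0$.

\section{Conclusion}

We have enlarged the spectral stability region of~\cite{OP15} by counting the attempts that fall on infected nodes, without phase-type assumptions. We have determined the optimal spectral constant up to $O(m)$ for shared clocks with exponential recovery and atomless transmission times, and up to $O(\epsilon)$ for independent clocks. Beyond these bounds, there are networks of a fixed spectral radius on which a single infection causes an arbitrarily large expected outbreak. For shared clocks with non-exponential recovery, our upper and lower bounds differ by a bounded amount when $\epsilon$ is small, and we leave the exact second term open.

\begin{thebibliography}{99}
\bibitem{VB} P.~Van Mieghem and R.~van de Bovenkamp, ``Non-Markovian infection spread dramatically alters the susceptible-infected-susceptible epidemic threshold in networks,'' \emph{Phys. Rev. Lett.}, vol.~110, 108701, 2013.
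\bibitem{Cator} E.~Cator, R.~van de Bovenkamp, and P.~Van Mieghem, ``Susceptible-infected-susceptible epidemics on networks with general infection and cure times,'' \emph{Phys. Rev. E}, vol.~87, 062816, 2013.
\bibitem{OP15} M.~Ogura and V.~M. Preciado, ``Spreading processes over socio-technical networks with phase-type transmissions,'' arXiv:1502.07384, 2015.
\bibitem{OP16} M.~Ogura and V.~M. Preciado, ``Stability of SIS spreading processes in networks with non-Markovian transmission and recovery,'' arXiv:1606.08518, 2016.
\bibitem{Garcia} N.~L. Garcia, D.~A. Luiz, and D.~M. Machado, ``Extinction and survival for a generalized contact process with deterministic cures,'' arXiv:2609.29425, 2026.
\bibitem{Mata} A.~S. Mata and S.~C. Ferreira, ``Pair quenched mean-field theory for the susceptible-infected-susceptible model on complex networks,'' arXiv:1305.5153, 2013.
\bibitem{CM} G.~Cantwell and C.~Moore, ``Threshold and quasi-stationary distribution for the SIS model on networks,'' arXiv:2509.11706, 2025.
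\bibitem{Harris} T.~E. Harris, ``Contact interactions on a lattice,'' \emph{Ann. Probab.}, vol.~2, 1974.
\bibitem{OP18} M.~Ogura and V.~M. Preciado, ``Second-order moment-closure for tighter epidemic thresholds,'' arXiv:1706.08602, 2017.
\bibitem{MPO} N.~Masuda, V.~M. Preciado, and M.~Ogura, ``Analysis of the susceptible-infected-susceptible epidemic dynamics in networks via the non-backtracking matrix,'' arXiv:1906.04269, 2019.
\bibitem{Pemantle} R.~Pemantle, ``The contact process on trees,'' \emph{Ann. Probab.}, vol.~20, 1992.
\bibitem{Xue} X.~Xue, ``Asymptotic behavior of critical infection rates for threshold-one contact processes on lattices and regular trees,'' \emph{J. Theoret. Probab.}, vol.~28, 2015.
\bibitem{Farina} L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.
\end{thebibliography}

\end{document}
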